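# Kernel density estimators: a short proof of the double exponential limit for weighted sup-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel estimator of a bounded density $f$ on the line, with a non-negative, compactly supported kernel of bounded variation and a regularly varying bandwidth of index in $(-1,0)$. Let $\Psi$ be a weight such that $\Psi f^\beta$ is bounded for some $0<\beta<1/2$. Under further regularity conditions on $f$, $\Psi$ and the kernel, Giné, Koltchinskii and Sakhanenko showed that $\sup\Psi|f_n-Ef_n|$, with an explicit centering and scaling, has a double exponential limit if and only if $\Psi(X)$ satisfies a tail condition. We give a short proof of both implications under a subset of their assumptions. The Komlós–Major–Tusnády approximation, entropy bounds and Gaussian comparison inequalities are not needed. The main tools are Bernstein's inequality, the Skorokhod embedding and Pickands' theorem on a fixed interval.

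*Mathematics Subject Classification:* Primary 62G07; secondary 62G20, 60G70

*Key words and phrases:* Kernel density estimator – Weighted sup-norm – Poissonization – Skorokhod embedding

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent real random variables with law $P$ and density $f$. Given a kernel $K$ and bandwidths $h_n$, put

$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$

This article concerns the supremum over $B_f:=\{f>0\}$ of the absolute value of

$$Z_n(t):=\frac{\sqrt{nh_n}}{\|K\|_2}\,\Psi(t)\big(f_n(t)-Ef_n(t)\big),$$

where the positive weight $\Psi$ is scaled so that $w:=\Psi\sqrt f$ has supremum $1$. Assume that, for some $0<\alpha\le2$ and $C>0$,

$$r(t):=\|K\|_2^{-2}\int K(s)K(s+t)\,ds=1-C|t|^\alpha+o(|t|^\alpha),\qquad t\to0. \tag{1.1}$$

With $H_\alpha$ denoting Pickands' constant, let

$$\psi(v):=\sqrt{2/\pi}\;C^{1/\alpha}H_\alpha\,v^{2/\alpha-1}e^{-v^2/2},\qquad \Lambda(u):=\int_{B_f}\psi\big(u/w(t)\big)\,dt,$$

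and take any sequence $A_n$ such that

$$A_n\to\infty,\qquad \Lambda(A_n)/h_n\to1. \tag{1.2}$$

The main theorem of Giné, Koltchinskii and Sakhanenko (2004), cited below as GKS, is their Theorem 6. It states that, under regularity conditions which imply those of Section 1.1,

$$\lim_{n\to\infty}\Pr\Big\{A_n\Big(\sup_{B_f}|Z_n|-A_n\Big)\le x\Big\}=\exp(-e^{-x})\quad\text{for all }x\in\mathbf R \tag{1.3}$$

holds if and only if

$$\lim_{t\to\infty}t\Pr\{\Psi(X)>\lambda_t\}=0,\qquad\text{where }\lambda_t:=\sqrt{th_t|\log h_t|}. \tag{1.4}$$

Our purpose is to prove this equivalence by simple means.

The theorem extends to the whole line the result of Bickel and Rosenblatt (1973) for compact intervals. Its original proof has three parts. On bounded sets, $Z_n$ is replaced by a weighted stationary Gaussian process, using the approximation of Komlós, Major and Tusnády (1975) (KMT), Vapnik–Červonenkis classes, Dudley's entropy bound and Gaussian concentration. A limit theorem for the Gaussian process is then proved by discretization and normal comparison. Finally, the rest of the line is handled by estimates from Giné, Koltchinskii and Zinn (2004), which involve three regions and a moment inequality for empirical processes.

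L. Sakhanenko (2015) studies the corresponding questions for Gaussian fields. The work closest in aim to ours is that of Kartashov and A. Sakhanenko (2015, 2018). As described in their abstracts, the first paper reduces the problem to a Gaussian one under simpler conditions, again through KMT, and the second obtains sufficiency under simpler and wider assumptions. We do not compare their assumptions with ours.

We obtain independence first and approximate afterwards. If the sample size is Poisson, the suprema over blocks a distance $h_n$ apart are exactly independent. Only the tail of the supremum over a single block is then needed, and a crude coupling gives it. Indeed, the fluctuations to be studied have size $(nh_n)^{1/2}$. The Skorokhod embedding applied to the whole sample, as in Brillinger (1969), has an error of about $n^{1/4}$, which is too large for small bandwidths. Applied to one block, its error is about $(nh_n)^{1/4}$, which is negligible for all the bandwidths considered here. Outside a bounded set it suffices to count observations in intervals. Where $\Psi$ is moderate, Bernstein's inequality applies. Where $\Psi$ is large, every window contains a bounded number of observations.

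Several ingredients are borrowed. Poissonization goes back to Kac (1949); see Rosenblatt (1975) and Deheuvels and Mason (1992) for its use with density estimators and empirical increments. Long blocks separated by short gaps are classical in extreme value theory (Leadbetter, Lindgren and Rootzén (1983)). The norming (1.2) and the idea of Lemma 3 come from GKS, and Lemma 5(a) is a rough form of the oscillation bounds of Stute (1982). From Giné, Koltchinskii and Zinn (2004) we take the ideas of dropping the centering where $\Psi$ is large, of comparing the supremum there with $\max_i\Psi(X_i)$, and of testing it next to an observation. No result of that paper or of GKS is used.

Section 1.1 lists the assumptions. Section 2 treats one block and Section 3 a bounded set, both for a Poisson sample. Section 4 passes to the original sample and the whole line, and contains the main result, Theorem 7.

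### 1.1. Assumptions and notation

The following conditions are in force throughout.

**(K)** $K$ is non-negative, has bounded variation and vanishes outside $[-1/2,1/2]$. Moreover $\|K\|_2>0$, (1.1) holds, and $\sup_{|t|>\varepsilon}|r(t)|<1$ for each $\varepsilon>0$.

**(D1)** $B_f$ is a finite union of open intervals, possibly unbounded. The density $f$ is bounded, is Hölder continuous of some order $\gamma>0$ on $B_f$, and tends to $0$ at infinity.

**(D2)** For each $\delta\in(0,1)$ there are $c,\varepsilon>0$ such that $f(s)\le cf(t)^{1-\delta}$ whenever $s,t\in B_f$ and $|s-t|\le\varepsilon$.

**(W1)** On $B_f$, the weight $\Psi$ is positive and continuous, $\Psi f^\beta$ is bounded for some $\beta\in(0,1/2)$, and $\sup w=1$.

**(W2)** For each $\rho>0$, as $\varepsilon\to0$,
$$\sup\big\{|\Psi(s)/\Psi(t)-1|:\ s,t\in B_f,\ |s-t|\le\varepsilon,\ \Psi(t)\le\varepsilon^{-\rho}\big\}\to0 .$$

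**(W3)** For each bounded $D\subset B_f$, as $\varepsilon\to0$,
$$\sup\big\{|w(s)/w(t)-1|:\ s,t\in D,\ |s-t|\le\varepsilon\big\}=o(1/|\log\varepsilon|).$$

**(H)** The function $h_t$, $t\ge1$, is regularly varying at infinity with index $-\eta$, where $0<\eta<1$.

All of these are among the hypotheses of Theorem 6 in GKS, with the following labels.

| Here | (K) | (D1) | (D2) | (W1) | (W2) | (W3) | (H) |
|---|---|---|---|---|---|---|---|
| GKS | (K1), (K2) | (F1), (D.a) | (D.b) | (W.a), (WD.a), scaling of $\Psi$ | (W.c) | (w3) | (H2) |

In (w3) the bound is written as $o(A^{-2})$ with $\Lambda(A)=\varepsilon$. This is $o(1/|\log\varepsilon|)$ by Lemma 3(a) below, whose proof does not use (W3). The remaining hypotheses of GKS are not assumed. They include piecewise monotonicity of $f$ and $\Psi$, and the requirement that $B_f=\mathbf R$ or $K(0)=\|K\|_\infty$.

Two consequences will be used without comment. First, $f$, $w$ and $\Psi=w/\sqrt f$ are bounded away from $0$ and $\infty$ on each bounded subset of $B_f$. To see this, cover the set by finitely many short intervals and apply (D2) and (W3). Second, $h_n=n^{-\eta+o(1)}$ and $nh_n=n^{1-\eta+o(1)}$.

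We write $h=h_n$, $\|g\|_E=\sup_E|g|$ and $D_a=B_f\cap(-a,a)$. The interval $J_t=[t-h/2,t+h/2]$ is called the *window* at $t$. The letter $c$ denotes constants that do not depend on $n$ or $t$ and may change from line to line. Probability spaces are complete, so that all suprema below are measurable.

Let $N$ be Poisson with mean $n$ and independent of the $X_i$, and set

$$\mu_n=\sum_{i\le n}\delta_{X_i}-nP,\qquad \mu_n^*=\sum_{i\le N}\delta_{X_i}-nP .$$

Then

$$Z_n(t)=\frac{\Psi(t)}{\|K\|_2\sqrt{nh}}\int K\Big(\frac{t-s}h\Big)\,\mu_n(ds),$$

and we define $Z_n^*$ by the same formula with $\mu_n^*$ in place of $\mu_n$. The measure $\mu_n^*$ is a compensated Poisson process with intensity $nP$, so its restrictions to disjoint sets are independent.

## 2. Gaussian approximation on a single block

On $[-1/2,1/2]$ write $K=K_1-K_2$, where $K_1$ and $K_2$ are non-decreasing with values in some interval $[0,\kappa]$. The sets $\{K_i>z\}$ are subintervals of $[-1/2,1/2]$, and

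$$K=\int_0^\kappa\big(\mathbf 1_{\{K_1>z\}}-\mathbf 1_{\{K_2>z\}}\big)\,dz. \tag{2.1}$$

Consequently, for each finite signed measure $\mu$,

$$\Big|\int K\Big(\frac{t-s}h\Big)\mu(ds)\Big|\le2\kappa\sup\big\{|\mu(J)|:\ J\subset J_t\text{ an interval}\big\}. \tag{2.2}$$

Formula (2.1) also expresses the Wiener integral of a translate of $K$ through increments of the Brownian motion. We always use this version of the integral, which is continuous in the translation parameter.

We need two classical theorems.

*Skorokhod's embedding* (Skorokhod (1965); see also Hall and Heyde (1980), Theorem A.1). Let $(S_j)$ be a random walk whose i.i.d. steps have mean $0$, variance $1$ and finite moments of all orders. Then $(S_j)$ has the law of $(B(T_j))$, where $B$ is a Brownian motion and $(T_j)$ is a random walk whose i.i.d. non-negative steps have mean $1$ and finite moments of all orders.

*Pickands' theorem* (Pickands (1969); Leadbetter, Lindgren and Rootzén (1983), Theorem 12.2.9; for absolute values, Albin (1990), p. 117). If $\xi$ is a continuous centered stationary Gaussian process with covariance $r$ as in (K), then for each fixed $L>0$,

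$$\Pr\{\|\xi\|_{[0,L]}>v\}\sim L\psi(v),\qquad v\to\infty. \tag{2.3}$$

We also note that $v^p\psi(v)$ is eventually decreasing for each $p\ge0$, and that

$$\psi\big(v+o(1/v)\big)\sim\psi(v),\qquad v\to\infty. \tag{2.4}$$

The first lemma is the usual consequence of the embedding, stated so as to allow a small error in time. This error will absorb the variation of $f$ within a block.

**Lemma 1.** *A compensated Poisson process $S$ of unit rate and a Brownian motion $B$ can be constructed on one probability space so that the following holds. For fixed $L>0$, $\theta\in(0,1/2)$ and $k>0$, with probability $1-O(m^{-k})$ as $m\to\infty$,*

$$|S(y)-B(z)|\le m^{1/2-\theta/3}\quad\text{for all }y,z\in[0,Lm]\text{ with }|y-z|\le m^{1-\theta}.$$

*Proof.* Embed the walk $(S(j))$, so that $S(j)=B(T_j)$, and enlarge the space to define $S$ between the integers. Each of the following statements fails with probability $O(m^{-k})$, for every $k$:

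(i) $|T_j-j|\le m^{1-\theta}$ for all $j\le Lm$;

(ii) $|S(y)-S(\lfloor y\rfloor)|\le m^{1/4}$ for all $y\le Lm$;

(iii) $|B(z')-B(z)|\le\frac12m^{1/2-\theta/3}$ for all $z\le Lm$ and $|z'-z|\le3m^{1-\theta}$.

For (i), use the standard bound $E(T_j-j)^{2p}\le c_pj^p$ for integers $p\ge1$. Markov's inequality and a union bound give $O(m^{1-p(1-2\theta)})$, and $p$ is arbitrary. For (ii), the left side is at most $1$ plus the number of jumps in $[\lfloor y\rfloor,\lfloor y\rfloor+1]$. There are $O(m)$ such counts, each Poisson with mean $1$. For (iii), every pair $z,z'$ lies in one of $O(m^\theta)$ fixed intervals of length $6m^{1-\theta}$. The reflection principle then gives the bound $O(m^\theta\exp(-m^{\theta/3}/c))$.

If (i)–(iii) hold and $j=\lfloor y\rfloor$, then $|T_j-z|\le3m^{1-\theta}$. Hence, for large $m$,

$$|S(y)-B(z)|\le|S(y)-S(j)|+|B(T_j)-B(z)|\le m^{1/2-\theta/3}.\qquad\square$$

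**Lemma 2.** *Fix $a,L>0$, and let $u=u_n$ be of exact order $\sqrt{\log n}$. Uniformly over all $b$ such that $[b-h,\,b+(L+1)h]\subset D_a$,*

$$\Pr\big\{\|Z_n^*\|_{[b,b+Lh]}>u\big\}=(L+o(1))\,\psi\big(u/w(b)\big)+O(n^{-2}).$$

*Proof.* All estimates in this proof are uniform in $b$. Put $m=nhf(b)$, which is of exact order $nh$. For $0\le y\le L+1$ let

$$Q_y=[b-h/2,\ b-h/2+hy],\qquad \varphi(y)=nP(Q_y),\qquad V_n(y)=m^{-1/2}\mu_n^*(Q_y).$$

The process $V_n$ has the law of $m^{-1/2}S\circ\varphi$, and we may take it equal to this process. Fix $0<\theta<\min(1/2,\gamma\eta)$. By Hölder continuity, for large $n$,

$$|\varphi(y)-my|\le cmh^\gamma\le m^{1-\theta}.$$

Apply Lemma 1 with $L+2$ in place of $L$. Outside an event of probability $O(n^{-2})$, the Brownian motion $W(y)=m^{-1/2}B(my)$ satisfies

$$\|V_n-W\|_{[0,L+1]}\le m^{-\theta/3}. \tag{2.5}$$

For $0\le t\le L$ define

$$\xi_n(t)=\frac1{\|K\|_2}\int K(t+\tfrac12-y)\,dV_n(y),\qquad \xi(t)=\frac1{\|K\|_2}\int K(t+\tfrac12-y)\,dW(y).$$

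The process $\xi$ is centered, stationary and Gaussian, with covariance $r$. By (2.1), inequality (2.5) implies $\|\xi_n-\xi\|_{[0,L]}\le cm^{-\theta/3}$. Moreover, by (W3) and (D1),

$$Z_n^*(b+ht)=w(b+ht)\sqrt{\frac{f(b)}{f(b+ht)}}\;\xi_n(t)=w(b)\big(1+o(1/\log n)\big)\,\xi_n(t).$$

Up to $O(n^{-2})$, the probability in question therefore lies between $\Pr\{\|\xi\|_{[0,L]}>v_+\}$ and $\Pr\{\|\xi\|_{[0,L]}>v_-\}$, for non-random levels $v_\pm=u/w(b)+o(1/u)$. Since $u\le u/w(b)\le cu$, the lemma follows from (2.3) and (2.4). $\square$

## 3. The limit law on bounded sets for a Poisson sample

We begin with the properties of the norming constants.

**Lemma 3.** *$\Lambda(u)$ is finite for large $u$, and as $u\to\infty$:*

(a) $\log\Lambda(u)\sim-u^2/2$;

(b) $\int_{\{w\le\sigma\}}\psi(u/w(t))\,dt=o(\Lambda(u))$ *for each $\sigma\in(0,1)$;*

(c) $\Lambda(u+x/u)/\Lambda(u)\to e^{-x}$ *for each $x\in\mathbf R$.*

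*Proof.* Let $p=1/(1/2-\beta)$. By (W1), $w^p\le cf$, so $w^p$ is integrable. Since $v^p\psi(v)$ is eventually decreasing, for large $u$ we have $\psi(u/w)\le(w/\sigma)^p\psi(u/\sigma)$ whenever $w\le\sigma\le1$. Hence

$$\int_{\{w\le\sigma\}}\psi(u/w(t))\,dt\le c\sigma^{-p}\psi(u/\sigma),\qquad0<\sigma\le1.$$

In the other direction, for $0<\sigma'<1$ the open set $\{w>\sigma'\}$ is non-empty, and

$$\Lambda(u)\ge\operatorname{Leb}\{w>\sigma'\}\,\psi(u/\sigma').$$

Taking $\sigma=1$ and $\sigma'$ arbitrarily close to $1$ gives finiteness and (a). Taking $\sigma<\sigma'<1$ gives (b).

By (b), both integrals in (c) may be restricted to $\{w>\sigma\}$. There the ratio of the integrands converges uniformly to $e^{-x/w^2}$, which lies between $e^{-x}$ and $e^{-x/\sigma^2}$. Now let $\sigma\uparrow1$. $\square$

For large $u$ the function $\Lambda$ is continuous and decreases to $0$, so sequences satisfying (1.2) exist. By (a), each of them satisfies

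$$A_n^2\sim2|\log h_n|\sim2\eta\log n. \tag{3.1}$$

Note also that $w\le cf^{1/2-\beta}$ tends to $0$ at infinity.

**Proposition 4.** *Let $a$ be so large that $w\le1/2$ on $B_f\setminus D_a$. Then, for each $x\in\mathbf R$,*

$$\Pr\{\|Z_n^*\|_{D_a}\le A_n+x/A_n\}\to\exp(-e^{-x}).$$

*Proof.* Put $u=A_n+x/A_n$. By (1.2) and Lemma 3,

$$\frac1h\int_{D_a}\psi(u/w(t))\,dt\to e^{-x}. \tag{3.2}$$

Fix $L>0$. For each of the finitely many components $(s,s')$ of $D_a$, fill $[s+h,s'-h]$ from the left with as many adjacent intervals $[b_j,b_j+(L+1)h]$ as will fit. There are $O(1/h)=o(n)$ of them in all. Divide each into a block and a gap,

$$I_j=[b_j,\ b_j+Lh],\qquad I_j'=[b_j+Lh,\ b_j+(L+1)h].$$

The uncovered part $R$ of $D_a$ consists of a bounded number of intervals of length at most $(L+2)h$.

The set $R$ is negligible. Indeed, the windows at the points of one of its intervals lie in an interval of $P$-measure $O(h)$. By Kolmogorov's maximal inequality, the supremum of $|\mu_n^*(J)|$ over the subintervals $J$ of the latter is $O_P(\sqrt{nh})$. Thus (2.2) gives $\|Z_n^*\|_R=O_P(1)$, whereas $u\to\infty$.

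Let $q_j=\psi(u/w(b_j))$, so that $\max_jq_j\le\psi(u)\to0$. By (W3), (3.1) and (2.4), we have $\psi(u/w(t))=(1+o(1))q_j$ uniformly in $j$ and $t\in I_j\cup I_j'$. The contribution of $R$ to (3.2) is $O(\psi(u))=o(1)$. Therefore

$$\sum_jq_j\to\frac{e^{-x}}{L+1}.$$

Lemma 2, applied to the gaps, now gives

$$\sum_j\Pr\{\|Z_n^*\|_{I_j'}>u\}\to\frac{e^{-x}}{L+1}.$$

The $h/2$-neighborhoods of the blocks have disjoint interiors, so the variables $\|Z_n^*\|_{I_j}$ are independent. By Lemma 2 again,

$$\Pr\Big\{\max_j\|Z_n^*\|_{I_j}\le u\Big\}=\prod_j\Big(1-(L+o(1))q_j+O(n^{-2})\Big)\to\exp\Big(-\frac{Le^{-x}}{L+1}\Big).$$

Every limit point of $\Pr\{\|Z_n^*\|_{D_a}\le u\}$ is thus within $e^{-x}/(L+1)$ of the last expression. Letting $L\to\infty$ finishes the proof. $\square$

## 4. The limit law on the whole line

The remaining estimates all come from counting observations in intervals.

**Lemma 5.** (a) *There is an absolute constant $c$ such that, with probability tending to $1$,*

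$$|\mu_n(J)|\le c\big(\sqrt{nP(J)\log n}+\log n\big)\quad\text{for all intervals }J.$$

(b) *Let $\varepsilon>0$ and let $k>1/\varepsilon$ be an integer. With probability tending to $1$, no interval $J$ with $nP(J)\le n^{-\varepsilon}$ contains more than $k$ of $X_1,\dots,X_n$.*

*Proof.* (a) For a fixed interval $J$ and $y>0$, Bernstein's inequality gives

$$\Pr\big\{|\mu_n(J)|>\sqrt{2nP(J)y}+y\big\}\le2e^{-y}.$$

Cut the line into $n$ intervals of $P$-measure $1/n$. Apply the inequality with $y=3\log n$ to each of the at most $n^2$ unions of consecutive pieces. The total exceptional probability is at most $2/n$. Any interval $J$ satisfies $J_-\subset J\subset J_+$ for two such unions, with $J_-$ possibly empty and $P(J_+\setminus J_-)\le2/n$. Then $\mu_n(J_-)-2\le\mu_n(J)\le\mu_n(J_+)+2$, and (a) follows.

(b) Let $F$ be the distribution function of $X$, so that the $F(X_i)$ are uniform on $[0,1]$. Suppose such an interval contains $k+1$ observations, and let $X_i$ be the leftmost. Then $0\le F(X_j)-F(X_i)\le n^{-1-\varepsilon}$ for $k$ other indices $j$. The probability that such indices exist is at most $n^{k+1}(n^{-1-\varepsilon})^k=n^{1-k\varepsilon}\to0$. $\square$

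Let

$$E_n:=\big\{t\in B_f:\ \Psi(t)>\sqrt{nh}/\log n\big\}$$

be the region where the weight is large. The next lemma does not require (1.4).

**Lemma 6.** (a) *If $a$ is large enough, then $\Pr\{\|Z_n\|_{B_f\setminus(D_a\cup E_n)}\le A_n/2\}\to1$.*

(b) *Uniformly in $t\in E_n$, with a non-random remainder,*

$$Z_n(t)=\frac{\Psi(t)}{\|K\|_2\sqrt{nh}}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big)+o(1).$$

(c) *There is an integer $k$ such that, with probability tending to $1$, every window $J_t$ with $t\in E_n$ contains at most $k$ of $X_1,\dots,X_n$.*

*Proof.* Let $\delta=1/2-\beta$. We have $\Psi^2\le cf^{2\delta-1}$ by (W1), and $P(J_t)\le chf(t)^{1-\delta}$ for large $n$ by (D2). Thus

$$\Psi(t)^2P(J_t)\le chf(t)^\delta,\qquad t\in B_f. \tag{4.1}$$

On the event of Lemma 5(a), inequalities (2.2) and (4.1) give, for all $t\in B_f\setminus E_n$,

$$|Z_n(t)|\le\frac{c\Psi(t)}{\sqrt{nh}}\big(\sqrt{nP(J_t)\log n}+\log n\big)\le cf(t)^{\delta/2}\sqrt{\log n}+c.$$

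Here $c$ does not depend on $a$. Since $f$ tends to $0$ at infinity, (a) follows from (3.1).

On $E_n$, the bound $f\le c\Psi^{-1/\beta}$ shows that $f^\delta\le n^{-2\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Hence (4.1) gives, for $t\in E_n$,

$$\frac{\Psi(t)}{\sqrt{nh}}\,nP(J_t)\le cn^{-2\varepsilon}\log n,\qquad nP(J_t)\le cn^{-2\varepsilon}\log^2n\le n^{-\varepsilon}.$$

As $K$ is bounded, the first inequality controls the centering in $Z_n(t)$ and proves (b). The second, together with Lemma 5(b), proves (c). $\square$

**Theorem 7** (Giné, Koltchinskii and Sakhanenko). *Assume (K), (D1), (D2), (W1)–(W3) and (H), and let $A_n$ satisfy (1.2). Then*

$$\lim_{n\to\infty}\Pr\Big\{A_n\Big(\frac{\sqrt{nh_n}}{\|K\|_2}\sup_{t\in B_f}\Psi(t)|f_n(t)-Ef_n(t)|-A_n\Big)\le x\Big\}=\exp(-e^{-x})$$

*for all $x\in\mathbf R$ if and only if*

$$\lim_{t\to\infty}t\Pr\big\{\Psi(X)>\sqrt{th_t|\log h_t|}\big\}=0.$$

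*Proof.* Almost surely all the $X_i$ lie in $B_f$. Put $Y_n=\max_{i\le n}\Psi(X_i)$. By (W2) with $\rho=2/\eta$, for large $n$,

$$s,t\in B_f,\quad|s-t|\le h,\quad\Psi(t)\le n\qquad\Longrightarrow\qquad\Psi(s)\le2\Psi(t). \tag{4.2}$$

*Step 1. For each fixed $M>0$, condition (1.4) is equivalent to*

$$\Pr\{Y_n>M\lambda_n\}\to0. \tag{4.3}$$

By independence, (4.3) says that $n\Pr\{\Psi(X)>M\lambda_n\}\to0$. Suppose this holds for one $M$, and let $M'>0$. The function $\lambda_t$ is regularly varying with index $(1-\eta)/2>0$. So, for a small fixed $\theta>0$, the integer $n=\lfloor\theta t\rfloor$ satisfies $M\lambda_n\le M'\lambda_t$ for all large $t$. It follows that

$$t\Pr\{\Psi(X)>M'\lambda_t\}\le\frac tn\cdot n\Pr\{\Psi(X)>M\lambda_n\}\to0.$$

The choices $M'=1$ and $M=1$ give the two implications.

*Step 2. Proposition 4 holds with $Z_n$ in place of $Z_n^*$.*

Let $d=\lceil\sqrt n\log n\rceil$. With probability tending to $1$ we have $|N-n|\le d$. In that case the two samples differ only by some of the $2d$ points $X_i$ with $n-d<i\le n+d$. Apply Lemma 5(a) to these $2d$ points. Since $P(J_t)\le h\|f\|_\infty$, with probability tending to $1$ no window contains more than $c(dh+\log n)$ of them. On these events,

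$$\|Z_n-Z_n^*\|_{D_a}\le c\,\frac{dh+\log n}{\sqrt{nh}}\le c\Big(\sqrt h+\frac1{\sqrt{nh}}\Big)\log n=o(1/A_n).$$

The claim follows because the limit law is continuous.

*Step 3. Sufficiency.*

Assume (1.4). By Step 1, $Y_n=o_P(\lambda_n)$, and in particular $\Pr\{Y_n\le n\}\to1$. If $Y_n\le n$, then (4.2) gives $\Psi(t)\le2Y_n$ for every $t\in B_f$ whose window contains an observation. For all other $t$, the sum in Lemma 6(b) vanishes. By Lemma 6(b) and (c), with probability tending to $1$,

$$\|Z_n\|_{E_n}\le\frac{2k\|K\|_\infty Y_n}{\|K\|_2\sqrt{nh}}+o(1).$$

The right side is $o_P(A_n)$ by (3.1). Fix $a$ large enough for both Proposition 4 and Lemma 6(a). Then $\Pr\{\|Z_n\|_{B_f\setminus D_a}\le A_n/2\}\to1$, and Step 2 yields (1.3).

*Step 4. Necessity.*

Assume (1.3). Since $A_n\to\infty$, we have $\Pr\{\|Z_n\|_{B_f}>2A_n\}\to0$. Choose $\tau$ with $K(\tau)>0$, and let $M=6\|K\|_2/K(\tau)$.

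Let $n$ be large, suppose that $\Psi(X_i)>M\lambda_n$ for some $i\le n$, and put $t=X_i+\tau h$. The boundary of $B_f$ is finite and $\Psi$ is bounded on bounded sets. Hence $X_i$ is at distance more than $1$ from that boundary, and $t\in B_f$. Moreover $\Psi(t)>M\lambda_n/2$, since otherwise (4.2) would give $\Psi(X_i)\le M\lambda_n$. In particular $t\in E_n$. Because $K\ge0$, Lemma 6(b) and (3.1) give

$$Z_n(t)\ge\frac{M\lambda_nK(\tau)}{2\|K\|_2\sqrt{nh}}-o(1)=3\sqrt{|\log h|}-o(1)>2A_n .$$

Thus $\Pr\{Y_n>M\lambda_n\}\le\Pr\{\|Z_n\|_{B_f}>2A_n\}\to0$, and (1.4) follows from Step 1. $\square$

**Remark.** The proof relies on $h_n$ and $1/(nh_n)$ both decaying like powers of $n$, which is part of the hypotheses of Theorem 6 in GKS. Their separate result for constant weights (their Theorem 7) allows bandwidths outside this range and is not reproved here. Neither are their results on other limit laws and on data-dependent normings.
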